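# THE PRICE OF RECURSION IN LOCATING A DISCONTINUITY OF A DENSITY FUNCTION

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $X_1,X_2,\dots$ be independent with density $f(x-\theta)$, where $f$ is known. We study all estimators of the form

$$T_{n+1}=T_n+\psi_n(X_{n+1}-T_n).$$

Suppose that $f$ is positive and that $\log f$ has uniformly bounded oscillation on unit intervals. If $f$ has bounded variation and a jump, then some strongly consistent recursion has error $O_P(n^{-2/3})$ and none has error $O_P(n^{-2/3-\epsilon})$, whereas two extra bits of memory give $O_P(n^{-1})$. More generally, if the Hellinger modulus $H$ of $f$ satisfies $\int_0^1dr/H(r)<\infty$, every rate $\delta_n$ of a strongly consistent recursion obeys $\sum\delta_nH(\delta_n)=\infty$. For moduli of power-logarithmic order, under a local monotonicity condition, this test and the two-point bound characterize the attainable regularly varying rates. In that class recursion costs nothing in rate exactly when $\int_0^1dr/H(r)=\infty$.

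## Introduction:

El-Fahham [1] examined the recursive kernel estimator of Wegman and Davies [2] for a smooth density, a density with corners and a density with jumps. After allowing for a constant factor in the mean of the estimator, he reported mean integrated squared errors of orders $n^{-4/5}$, $n^{-3/4}$ and $n^{-1/2}$. Van Eeden [3] had found the same orders without recursion. This suggests that recursion costs only a constant, as it does for smooth densities [4].

A kernel estimator, however, makes no attempt to find the jumps. We ask whether recursion is still harmless when the singularity is to be located as accurately as possible. To isolate this question, let $X_i=\theta+\xi_i$, where $\theta\in\mathbb R$ is unknown and $\xi,\xi_1,\xi_2,\dots$ are independent with a known density $f$ and distribution function $F$. A *recursive estimator* is a sequence

$$T_{n+1}=T_n+\psi_n(X_{n+1}-T_n),\qquad n\ge n_0. \tag{1}$$

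Here $T_{n_0}$ is any statistic of $X_1,\dots,X_{n_0}$, and the $\psi_n$ are arbitrary Borel functions, which may depend on $f$. Thus (1) is the most general translation equivariant rule that computes the new estimate from $n$, the old estimate and the new observation. It includes stochastic gradient descent on any sequence of losses of $X-T$, with any gains and any smoothing. "Consistent" and "strongly consistent" will mean for every $\theta$.

With $\|\cdot\|$ the norm of $L^2(\mathbb R)$, put

$$H(r)=\sup_{|u|\le r}\big\|\sqrt{f(\cdot+u)}-\sqrt f\big\|,\qquad D(u)=\|f(\cdot+u)-f\|^2 .$$

The function $H$ is nondecreasing and subadditive. The density estimator $f(x-T_n)$ has mean integrated squared error $MISE_n(\theta)=E_\theta D(T_n-\theta)$.

Without recursion, a jump can be located at the rate $1/n$ (Chernoff and Rubin [5]). Cusps and other singularities were treated by Prakasa Rao [6] and by Ibragimov and Has'minskii [7]. The benchmark in all these cases is the two-point rate $\delta_n^*$, given by $nH(\delta_n^*)^2\asymp1$; see Le Cam [8] and Compton and Valiant [9]. In regular models recursive estimators attain this rate, and are even efficient (Sakrison [10], Nevel'son and Has'minskii [11], Fabian [12]). Yu, Banerjee and Ritov [13] showed that the Robbins–Monro procedure can be beaten when a regression function jumps at its root. Their comparison concerns particular procedures, in a model where the design points are chosen. We know of no earlier determination of the best rate over all recursions (1) for the singular densities considered here.

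We use the following conditions.

**(A)** $f>0$ and $\sup_{|x-y|\le1}f(x)/f(y)<\infty$.

**(A\*)** $f>0$, and $f(y+u)\le L(y)f(y+v)$ for all $y$ and all $|u|,|v|\le2$, where $L$ is Borel and $EL(\xi)^p<\infty$ for every $p>0$.

**(B)** $f$ is bounded, $D$ is nondecreasing on some interval $[0,u_0]$, and $D(u)\asymp\omega(u)^2$ as $u\downarrow0$, where
$$\omega(u)=u^{\alpha/2}\log^{\beta/2}(1/u),\qquad 0<\alpha\le2,\quad\beta\in\mathbb R .$$

Condition (A) requires no continuity and allows exponential or heavier tails. The weaker condition (A\*) also allows normal tails. Below, $c$ and $C$ are positive constants which may change from line to line.

## Main results:

**Theorem 1.** *Assume (A) and $\int_0^1dr/H(r)<\infty$. There is $\varepsilon_0=\varepsilon_0(f)>0$ with the following property. Let $T_n$ be a consistent recursive estimator that converges almost surely when $\theta=\theta_0$. If $\delta_n$ is any positive sequence with $P_{\theta_0}(|T_n-\theta_0|>\delta_n)\le\varepsilon_0$ for all large $n$, then*
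$$\sum_n\delta_nH(\delta_n)=\infty .$$

No regularity of $\delta_n$ is needed, and the bound holds at each single $\theta_0$. It constrains the whole sequence of errors, and does not forbid greater accuracy at selected sample sizes.

**Theorem 2.** *Assume (B). Let $\delta_n\to0$ be regularly varying, with*
$$\sum_n\delta_n\omega(\delta_n)=\infty\qquad\text{and}\qquad\liminf_n n\,\omega(\delta_n)^2>0 . \tag{2}$$
*Then some strongly consistent recursive estimator has $T_n-\theta=O_P(\delta_n)$ for every $\theta$. If $\alpha<2$, $\beta=0$ and $\delta_n=n^{-2/(2+\alpha)}$, it also has $E_\theta|T_n-\theta|^p=O(\delta_n^p)$ for every $\theta$ and every $p>0$.*

Call $\delta_n$ *attainable* if some strongly consistent recursive estimator has $T_n-\theta=O_P(\delta_n)$ for every $\theta$.

**Theorem 3.** *Assume (A), (B) and $H\asymp\omega$ near zero. A regularly varying sequence $\delta_n\to0$ is attainable if and only if (2) holds. The two-point rate $\delta_n^*$ is attainable if and only if*
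$$\int_0^1\frac{dr}{H(r)}=\infty ,$$
*that is, if and only if $\alpha=2$ and $\beta\le2$.*

Recursion therefore changes the exponent $1/\alpha$ into $2/(2+\alpha)$. For example, let $f(x)=c\exp(-|x|^p)$ with $0<p\le1/2$. Condition (A) holds, and $D$ is nondecreasing on $[0,\infty)$ because $f$ is symmetric and unimodal. For $p<1/2$ we have $D(u)\asymp H(u)^2\asymp u^{1+2p}$, so the exponent drops from $1/(1+2p)$ to $2/(3+2p)$. For $p=1/2$ we have $D(u)\asymp H(u)^2\asymp u^2\log(1/u)$. Here the rate $(n\log n)^{-1/2}$ is attainable, although the Fisher information is infinite.

**Theorem 4.** *Let $f$ have bounded variation and at least one jump.*

*(a) Some strongly consistent recursive estimator has, for every $\theta$,*
$$E_\theta(T_n-\theta)^2=O(n^{-4/3}),\qquad MISE_n(\theta)=O(n^{-2/3}).$$

*(b) Assume (A). A regularly varying $\delta_n\to0$ is attainable if and only if $\sum\delta_n^{3/2}=\infty$. At every $\theta$, every consistent recursive estimator satisfies $\sum_n[E_\theta(T_n-\theta)^2]^{3/4}=\infty$, and every strongly consistent one satisfies $\sum_nMISE_n(\theta)^{3/2}=\infty$.*

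*(c) Assume only (A\*). No consistent recursive estimator has $E_\theta(T_n-\theta)^2=O(n^{-4/3-\epsilon})$, for any $\theta$ or any $\epsilon>0$.*

**Theorem 5.** *Suppose that $f$ has finite, unequal one-sided limits at some point $x_0$. There is a recursion*
$$T_{n+1}=T_n+\psi_n(X_{n+1}-T_n,S_n),\qquad S_{n+1}=\chi_n(X_{n+1}-T_n,S_n),$$
*with $S_n\in\{1,2,3,4\}$, which is strongly consistent and has $T_n-\theta=O_P(1/n)$ for every $\theta$.*

The lower bounds need both positivity and equivariance. For the exponential density, $T_{n+1}=\min(T_n,X_{n+1})$ has the form (1) and the rate $1/n$. Without equivariance, the state $S_n$ of Theorem 5 can be hidden in the low-order digits of $T_n$.

The heuristic reason for Theorem 1 is as follows. It takes $H(\delta)^{-2}$ observations to notice an error $\delta$. During that time, random increments of size $b$ move the estimate by $b/H(\delta)$. Accuracy $\delta_n$ thus requires $b_n\lesssim\delta_nH(\delta_n)$, while correcting an early mistake requires $\sum b_n=\infty$. The proof must also handle rare large increments and irregular sequences $\delta_n$.

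### Proof of Theorem 1:

By translation we may take $\theta_0=0$. Fix $n$. For $t,t'\in[-1,1]$, let $E_{t,t'}$ denote expectation for functions of
$$\Delta=\psi_n(\xi-t)-\psi_n(\xi'-t'),$$
where $\xi'$ is an independent copy of $\xi$. Under (A) there is $\Lambda=\Lambda(f)\ge1$ such that, with $\eta=0$,
$$E_{t,t'}\,g(\Delta)\le\Lambda E_{s,s'}\,g(\Delta)+\eta\qquad(0\le g\le1;\ t,t',s,s'\in[-1,1]). \tag{3}$$
We keep $\eta\ge0$ in Lemma 1 for use in Theorem 4(c).

Fix an even $C^2$ function $\phi$, nondecreasing on $[0,\infty)$, with $\phi(x)=x^2/8$ for $|x|\le2$ and $\phi(x)=1$ for $4\le|x|\le\infty$. Note that $\phi(2x)\le8\phi(x)$. Let $\tau(y)=\max(-1,\min(y,1))$.

Let $T_n,T_n'$ be independent copies of the recursion under $\theta=0$, and fix a time $m\ge n_0$. For $n\ge m$, put $W_n=T_n-T_n'$ if $|T_k|,|T_k'|\le1$ for all $m\le k\le n$. Otherwise put $W_n=\infty$. Define
$$x_n(r)=E\phi(W_n/r),\qquad y_n=E(|W_n|\wedge1),$$
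$$a_n(r)=E_{0,0}\,\tau(\Delta/r)^2,\qquad j_n=E_{0,0}(|\Delta|\wedge1).$$

**Lemma 1.** *There are absolute constants $c_0\in(0,1/2]$ and $C$ such that, if (3) holds, $0<r\le1$ and $P(|W_n|>r)\le c_0\Lambda^{-2}$, then*
$$x_{n+1}(r)-x_n(r)\ge\frac{a_n(r)}{C\Lambda}-C\Lambda^2H(r)^2-C\eta, \tag{4}$$
$$y_{n+1}-y_n\ge\frac{j_n}{C\Lambda}-C\Lambda r\sqrt{a_n(r)}-C\eta . \tag{5}$$

*Proof.* The event $W_n=\infty$ contributes nothing to the left sides. Off this event, condition on $(T_n,T_n')=(t,t')$ and replace $W_{n+1}$ by $W_n+\Delta$. This can only decrease the left sides. Write $a=a_n(r)$.

Let $R(x,y)=\phi(x+y)-\phi(x)-\phi'(x)\tau(y)$. Then $|R(x,y)|\le C\tau(y)^2$ everywhere. For $|x|\le1$ we have $\phi(x+y)\ge\phi(x+\tau(y))$, and hence $R(x,y)\ge\tau(y)^2/8$. By (3), the contribution of $R(W_n/r,\Delta/r)$ is at least
$$\frac a{16\Lambda}-\eta-Cc_0\Lambda^{-2}(\Lambda a+\eta)\ge\frac a{32\Lambda}-C\eta,$$
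if $c_0$ is small.

By symmetry, $E_{t,t}\tau(\Delta/r)=0$. Factor the difference of the two joint densities as $(\sqrt p-\sqrt q)(\sqrt p+\sqrt q)$. The Cauchy–Schwarz inequality and (3) give
$$|E_{t,t'}\tau(\Delta/r)|\le2H(|t-t'|)\sqrt{\Lambda a+\eta}.$$
Since $\phi'$ vanishes outside $[-4,4]$, the term containing $\phi'$ is in absolute value at most
$$CH(r)\sqrt{\Lambda a+\eta}\le\frac{\Lambda a+\eta}{64\Lambda^2}+C\Lambda^2H(r)^2 .$$
This proves (4).

For (5), the difference $(|w+\Delta|\wedge1)-(|w|\wedge1)$ is always at least $-(|\Delta|\wedge1)$. For $|w|\le r$ it is at least $(|\Delta|\wedge1)-2(|\Delta|\wedge r)$. Also $E_{0,0}(|\Delta|\wedge r)\le r\sqrt a$. By (3), the left side of (5) is therefore at least
$$\frac{j_n}{2\Lambda}-2\Lambda r\sqrt a-\frac{c_0j_n}{\Lambda}-C\eta .$$
This suffices when $c_0\le1/4$. ∎

**Lemma 2.** *Let $f>0$. Suppose that for some constants $c_n$,*
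$$\sum_n\ \sup_{|t|\le2}E\big(|\psi_n(\xi-t)-c_n|\wedge1\big)<\infty. \tag{6}$$
*Then $T_n$ is not consistent.*

*Proof.* Suppose it is. Let $G_m$ be the event
$$\sum_{n\ge m}\big(|T_{n+1}-T_n-c_n|\wedge1\big)\,1\{|T_n|\le1\}<1/16 .$$
By (6) and Markov's inequality, we can choose $m$ so that $P_\theta(G_m\mid X_1,\dots,X_m)\ge3/4$ for $\theta=0$ and $\theta=1$. We can also arrange that $P_0(|T_n|\le1/16)\ge3/4$ for all $n\ge m$.

Put $G=G_m\cap\{|T_m|\le1/16\}$. Then $P_0(G)\ge9/16$. Also $P_1(G)>0$, because the laws of $(X_1,\dots,X_m)$ under $\theta=0$ and $\theta=1$ are equivalent.

Let $C_n=\sum_{m\le k<n}c_k$. If $|C_k|\le1/4$ for all $m\le k<n$, induction shows that $|T_n-C_n|\le1/8$ on $G$. At a first $n$ with $|C_n|>1/4$ we would have $|T_n|>1/8$ on $G$, contrary to the choice of $m$. Hence $|T_n|\le3/8$ on $G$ for all $n\ge m$. This contradicts consistency at $\theta=1$. ∎

By Fubini's theorem we can always choose $c_n$ with
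$$E(|\psi_n(\xi)-c_n|\wedge1)\le j_n. \tag{7}$$
Under (A), condition (6) thus follows from $\sum j_n<\infty$. We assume $\sum\delta_nH(\delta_n)<\infty$, so that $\delta_n\to0$, and prove $\sum j_n<\infty$.

Put $\varepsilon=c_0/(144\Lambda^3)$ and $\varepsilon_0=\varepsilon/6$. We first show that, for $0<r\le1$,
$$\text{Lemma 1 applies whenever }\min\{x_n(r),x_{n+1}(r)\}\le9\varepsilon. \tag{8}$$
Indeed, $P(|W_n|>r)\le8x_n(r)$. By (3) and the symmetry of $\Delta$ under $E_{0,0}$, each of the events $\Delta\ge0$ and $\Delta\le0$ has conditional probability at least $1/(2\Lambda)$. Hence also
$$P(|W_n|>r)\le2\Lambda P(|W_{n+1}|>r)\le16\Lambda x_{n+1}(r),$$
and (8) follows.

Since $T_n\to0$ almost surely, we can take $m$ so large that $P(W_n=\infty)\le\varepsilon/3$ for all $n\ge m$. Enlarging $m$ if necessary, we have $x_n(r)\le2\varepsilon/3+\phi(2\delta_n/r)$, and therefore
$$r_n:=\inf\{r>0:x_n(r)\le\varepsilon\}\le C\delta_n\le1\qquad(n\ge m).$$
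By subadditivity, $\sum r_nH(r_n)<\infty$. The function $x_n(r)$ is continuous and nonincreasing in $r$, so $x_n(r_n)=\varepsilon$ when $r_n>0$.

Let $q(x)=\min(\max(x,\varepsilon),9\varepsilon)$ and introduce the potential
$$V_n=\int_0^1q(x_n(r))\,\frac{dr}{H(r)} .$$
By the hypothesis on $H$, the sequence $V_n$ is bounded. The difference $d_n(r)=q(x_{n+1}(r))-q(x_n(r))$ has three properties.

(i) For $r\ge r_n$ we have $d_n(r)\ge0$, since $q(x_n(r))=\varepsilon$.

(ii) For every $r\le1$ we have $d_n(r)\ge-CH(r)^2$. This is trivial if $x_{n+1}(r)>9\varepsilon$. Otherwise it follows from (8) and (4).

(iii) For $r_n/2\le r\le r_n$ we have $\varepsilon\le x_n(r)\le8\varepsilon$. Since $a_n(r_n)\le a_n(r)\le1$, inequality (4) gives
$$d_n(r)\ge\min\{\varepsilon,\ x_{n+1}(r)-x_n(r)\}\ge c\,a_n(r_n)-CH(r)^2 .$$

Put $s_n=r_n\sqrt{a_n(r_n)}$, with $s_n=0$ if $r_n=0$. When $r_n>0$, integration of (i)–(iii) yields
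$$V_{n+1}-V_n\ge c\,\frac{r_na_n(r_n)}{H(r_n)}-Cr_nH(r_n)\ge c\,s_n-Cr_nH(r_n),$$
where we used $a/H+H\ge2\sqrt a$. When $r_n=0$, (i) gives $V_{n+1}\ge V_n$. Hence $\sum s_n<\infty$.

Finally apply (5) with $r=r_n$, or with $r\downarrow0$ if $r_n=0$. It gives $j_n\le C(y_{n+1}-y_n)+Cs_n$. As $0\le y_n\le1$, we obtain $\sum j_n<\infty$. By Lemma 2 this contradicts consistency. ∎

### Proof of Theorem 2:

The update functions are built from averaged finite differences, in the manner of Kiefer and Wolfowitz [14].

**Lemma 3.** *Under (B) there are $h_*>0$ and Borel functions $\Psi_h$, $0<h\le h_*$, such that for all real $u$,*
$$|\Psi_h|\le\frac C{\omega(h)},\qquad E\Psi_h(\xi-u)^2\le C,\qquad-\operatorname{sign}(u)\,E\Psi_h(\xi-u)\ge\omega(h)\min\Big(\frac{|u|}h,1\Big).$$

*Proof.* Decrease $u_0$ so that $\omega$ is increasing and $D\asymp\omega^2$ on $(0,u_0]$. We have $\omega(h)/\omega(h')\le C(h/h')^{\alpha/4}$ for $h\le h'\le u_0$. Hence there is $\lambda\ge2$ with $D(h/\lambda)\le D(h/2)/2$ for all $h\le u_0$. Put $h_*=u_0/(5\lambda)$. For $h\le2\lambda h_*$, let
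$$g_h(y)=\frac1h\int_0^h[f(y-s)-f(y+s)]\,ds .$$
Then $|g_h|\le\sup f$ and $Eg_h(\xi-u)^2\le(\sup f)D(2h)\le C\omega(h)^2$.

The function $\Gamma(v)=Ef(\xi-v)=\|f\|^2-D(v)/2$ is even. Therefore
$$-Eg_h(\xi-u)=\frac1{2h}\int_0^h[D(u+s)-D(u-s)]\,ds .$$
This is odd in $u$, and it is nonnegative for $0\le u\le h_*$. For $0\le u\le h/\lambda$, the integral equals
$$\int_{h-u}^{h+u}D-2\int_0^uD\ \ge\ 2u[D(h/2)-D(h/\lambda)]\ \ge\ uD(h/2).$$
In that range, then, $-Eg_h(\xi-u)\ge cu\,\omega(h)^2/h$.

Now set
$$\Psi_h=C_1\sum_{i\ge0:\ 2^ih\le2h_*}\frac{\omega(h)}{\omega(2^ih)^2}\,g_{\lambda2^ih}+C_2\Big(F-\frac12\Big).$$
The first two bounds follow from $\sum_i\omega(h)/\omega(2^ih)\le C$. For the third it suffices to take $u>0$. Note that $\frac12-EF(\xi-u)=\int_0^u\Gamma$ is positive and nondecreasing in $u$.

If $u\le h_*$, all terms have the required sign. The term with the least $i$ such that $u\le2^ih$ gives the required size, provided $C_1$ is large. If $u>h_*$, the mean of the sum is bounded uniformly in $h$ and $u$. The last term then gives the bound, provided $C_2$ is large. ∎

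*The estimator.* Put $\gamma=2/(2+\alpha)\in[1/2,1)$. By (2), the index of $\delta_n$ is at least $-\gamma$. If it is larger, replace $\delta_n$ by the smaller sequence $n^{-\gamma}\log^kn$, which satisfies (2) for large $k$. A regularly varying sequence of index $-\gamma$ is asymptotically equivalent to one with $n(\delta_n/\delta_{n+1}-1)\to\gamma$ [15, §1.9]. We may assume that $\delta_n$ has this property.

Fix $0<\sigma<1/4$, with $\sigma<(2-\alpha)/(2+\alpha)$ if $\alpha<2$. Put
$$b_n=\delta_n\omega(\delta_n),\qquad e_n=\omega(\delta_n)^2,\qquad\rho_n=n^\sigma\delta_n .$$
Then $\sum b_n=\infty$, $b_n=n^{-1+o(1)}$ and $e_n\ge c/n$. There is $K\ge1$ such that, for large $n$,
$$0\le\rho_n-\rho_{n+1}\le\rho_n/n\le\tfrac14Kb_n\omega(\rho_{n+1}). \tag{9}$$
For $\alpha<2$, the last inequality holds because $\omega(\rho_n)/\rho_n$ grows like a power of $n$. For $\alpha=2$, it holds because $nb_n\omega(\rho_n)/\rho_n\asymp ne_n$.

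Start at a large time $n_0$ with $T_{n_0}=0$ and $h_{n_0}=h_*$. Define the deterministic bandwidths
$$h_{n+1}=\begin{cases}\max\{h_n-\tfrac12Kb_n\omega(h_n),\ \rho_{n+1}\},&h_n>\rho_n,\\ h_*,&h_n=\rho_n,\end{cases}$$
and the estimator
$$T_{n+1}=T_n+Kb_n\big(\Psi_{\delta_n}+\Psi_{\rho_n}+\Psi_{h_n}+\Psi_{h_*/2}\big)(X_{n+1}-T_n).$$

Call a passage of $h_n$ from $h_*$ down to $\rho_n$ a *sweep*, and let $I(h)=\int_h^{h_*}du/\omega(u)$. At each step of a sweep except the last, $I(h_n)$ increases by at least $Kb_n/2$. By (9), $I(\rho_n)$ increases by at most $Kb_n/4$. A sweep that starts at time $m$ has therefore ended by the first $n$ with
$$\tfrac14K\sum_{m\le i<n}b_i\ge I(\rho_m). \tag{10}$$
In particular, there are infinitely many sweeps.

Write $U_n=T_n-\theta$, and let $E_n$ denote conditional expectation given $X_1,\dots,X_n$. By Lemma 3,
$$|U_{n+1}-U_n|\le C\delta_n,\qquad E_n(U_{n+1}-U_n)^2\le Cb_n^2 ,$$
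and the conditional mean of each of the four terms points towards zero.

*Strong consistency.* Put $\zeta_i=\operatorname{sign}(U_i)(U_{i+1}-E_iU_{i+1})$. Let $\Omega_m$ be the event that
$$\sum_{k\le i<n}\big(\zeta_i-b_i\omega(\delta_i)\big)\le\rho_k/2\qquad\text{for all }n>k\ge m. \tag{11}$$
If $\nu=c/\delta_k$ with $c$ small, then for $i\ge k$,
$$E_ie^{\nu\zeta_i}\le e^{C\nu^2b_i^2}\le e^{\nu b_i\omega(\delta_i)}.$$
The maximal inequality for nonnegative supermartingales gives $P(\Omega_m^c)\le\sum_{k\ge m}\exp(-ck^\sigma)$.

**Lemma 4.** *Let $m$ be large. Let $r_n\ge\rho_n$, $n\ge m$, satisfy $0\le r_n-r_{n+1}\le\frac12Kb_n\omega(v_n)$, where $v_n\le r_n$ is one of $\rho_n$, $h_n$, $h_*/2$. On $\Omega_m$, if $|U_m|\le r_m$, then $|U_n|\le2r_n$ for all $n\ge m$.*

*Proof.* In step $i$, both $U_i$ and $r_i$ change by at most $C\delta_i=o(\rho_{i+1})$. Suppose $|U_n|>r_n$. Choose $k>m$ such that $|U_{k-1}|\le r_{k-1}$ and $|U_i|>r_i$ for $k\le i\le n$. Then $U_k,\dots,U_n$ have the same sign, and $|U_k|\le r_k+\rho_k/2$.

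For $k\le i<n$, the terms $\Psi_{\delta_i}$ and $\Psi_{v_i}$ give a mean displacement towards zero of at least $b_i\omega(\delta_i)+2(r_i-r_{i+1})$. By (11),
$$|U_n|\le r_k+\rho_k-2(r_k-r_n)\le2r_n .\qquad∎$$

The lemma is pathwise, and we apply it twice on $\Omega_m$. First take
$$r_m=\max(|U_m|,h_*/2),\qquad r_{n+1}=\max\{r_n-\tfrac12Kb_n\omega(h_*/2),\ h_*/2\}. \tag{12}$$
This sequence reaches $h_*/2$, and from then on $|U_n|\le h_*$. Then apply the lemma from the start of the next sweep, with $r_n=h_n$ during that sweep and $r_n=\rho_n$ afterwards. This is allowed by (9). We conclude that, almost surely,
$$|U_n|\le2\rho_n\quad\text{for all large }n. \tag{13}$$

*The rate.* We use an exponential drift argument of the kind in Hajek [16]. Put $z_n=U_n/\delta_n$, so that
$$z_{n+1}-z_n=\frac{U_{n+1}-U_n}{\delta_{n+1}}+\Big(\frac{\delta_n}{\delta_{n+1}}-1\Big)z_n .$$
Suppose $|U_n|\le2\rho_n$. The last term is at most $|z_n|/n\le2n^{\sigma-1}$ in absolute value. By (9), $\Psi_{\rho_n}$ contributes a mean displacement of $z_n$ towards zero of at least $2|z_n|/n$. Consequently
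$$|z_{n+1}-z_n|\le C,\qquad E_n(z_{n+1}-z_n)^2\le Ce_n,$$
$$-\operatorname{sign}(z_n)E_n(z_{n+1}-z_n)\ge e_n\min(|z_n|,1).$$
For a small fixed $\nu>0$, Taylor's formula gives
$$\begin{aligned}E_n\cosh\nu z_{n+1}&\le(1+C\nu^2e_n)\cosh\nu z_n-\nu e_n\min(|z_n|,1)\,|\sinh\nu z_n|\\&\le(1-\nu e_n/4)\cosh\nu z_n+Ce_n .\end{aligned}$$
For the second line, treat $|z_n|\ge1/\nu$ and $|z_n|<1/\nu$ separately. By iteration,
$$E\big[\cosh\nu z_n;\ |U_k|\le2\rho_k\text{ for }m\le k\le n\big]\le C+\exp\Big(2\nu m^\sigma-\frac\nu4\sum_{m\le k<n}e_k\Big). \tag{14}$$
Together with (13), this proves $z_n=O_P(1)$.

*Moments.* Now let $\alpha<2$, $\beta=0$ and $\delta_n=n^{-\gamma}$, so that $b_n=1/n$. The function $I$ is bounded. By (10), a sweep that starts at time $k$ ends by time $Ck$.

For every $v>0$, Taylor's formula gives $E_k\cosh vU_{k+1}\le(1+C_vk^{-2})\cosh vU_k$. Hence $\sup_kE\cosh vU_k<\infty$. Take $m=\lceil\sqrt n\,\rceil$. For every fixed $c>0$, the event $\Omega_m\cap\{|U_m|\le c\log n\}$ then fails with probability smaller than any negative power of $n$.

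If $c$ is small, then on this event the sequence (12) reaches $h_*/2$ before time $n^{3/4}$. It follows, for large $n$, that $|U_k|\le2\rho_k$ for all $k\ge n/2$. Apply (14) with starting time $\lceil n/2\rceil$. Its right side is bounded, because the sum is of order $n^{(2-\alpha)/(2+\alpha)}$. Off the event, $|U_n|\le|\theta|+Cn$. Thus all moments of $z_n$ are bounded. ∎

### Proof of Theorem 3:

Sufficiency is Theorem 2. Suppose that $\delta_n$ is attainable. The second condition in (2) follows from Le Cam's two-point argument [8], in the following form. The Borel sets
$$\Theta_M=\{\theta:P_\theta(|T_n-\theta|>M\delta_n)\le1/4\text{ for all }n\ge n_0\},\qquad M=1,2,\dots,$$
cover $\mathbb R$, so one of them has positive measure. By Steinhaus's theorem, it contains two points at distance $3M\delta_n$ for every large $n$. The corresponding laws of $(X_1,\dots,X_n)$ are at total variation distance at least $1/2$ and at most $\sqrt n\,H(3M\delta_n)$. Hence $\liminf n\,\omega(\delta_n)^2>0$.

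If $\int_0^1dr/H<\infty$, the first condition in (2) follows from Theorem 1. Otherwise $\alpha=2$ and $\beta\le2$. The second condition then gives $\delta_n\omega(\delta_n)\ge c/(n\log^{\beta/2}n)$, so the first again holds.

Finally, $\delta_n^*\asymp(n\log^\beta n)^{-1/\alpha}$ and $\delta_n^*\omega(\delta_n^*)\asymp\delta_n^*/\sqrt n$. The sum of these terms diverges exactly when $\alpha=2$ and $\beta\le2$. ∎

### Proof of Theorem 4:

Let $\mu=df$, a finite signed measure. For $u>0$,
$$D(u)=\iint(u-|y-z|)_+\,\mu(dy)\mu(dz)=\int_0^u(\mu\otimes\mu)\{|y-z|<s\}\,ds .$$
As $s\downarrow0$, the last integrand tends to the sum of the squared jumps of $f$, which is positive. So (B) holds with $\alpha=1$ and $\beta=0$. Also
$$\frac{D(r)}{4\sup f}\le H(r)^2\le r\,|\mu|(\mathbb R),$$
so $H(r)\asymp\sqrt r$ near zero. The function $D$ is continuous, is positive off the origin, and tends to $2\|f\|^2$ at infinity. Hence $MISE_n(\theta)\asymp E_\theta(|T_n-\theta|\wedge1)$.

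Part (a) now follows from Theorem 2, and the first assertion of (b) from Theorem 3. If $\sum MISE_n(\theta)^{3/2}<\infty$, apply Theorem 1 with $\delta_n=C\,MISE_n(\theta)+n^{-1}$, using Markov's inequality. If $\sum[E_\theta(T_n-\theta)^2]^{3/4}<\infty$, then $\sum E_\theta(T_n-\theta)^2<\infty$, so $T_n\to\theta$ almost surely. Theorem 1 then applies with $\delta_n=C[E_\theta(T_n-\theta)^2]^{1/2}+n^{-1}$. Both cases give a contradiction.

For (c), take $\theta=0$ and suppose that $E_0T_n^2=O(n^{-2\gamma})$ with $2/3<\gamma<1$. Fix $\kappa>0$ with $8\kappa<3\gamma/2-1$. By (A\*), for large $N$ and all $|t|\le2$,
$$P\big(L(\xi-t)>N^{\kappa/2}\big)\le E\big[L(\xi);\,L(\xi)>N^{\kappa/2}\big]\le\tfrac12N^{-3}.$$
Hence (3) holds with $\Lambda=N^\kappa$ and $\eta=N^{-3}$. Likewise, with $c_n$ as in (7), the $n$th term of (6) is at most $n^\kappa j_n+n^{-3}$ for large $n$.

Define $W_n$ with $m=N$, and put $r=N^{2\kappa-\gamma}$. For large $N$ and $N\le n\le2N$, Chebyshev's inequality gives
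$$P(|W_n|>r)\le CN^{1-2\gamma}+CN^{-4\kappa}\le c_0\Lambda^{-2},\qquad y_{2N}\le CN^{1-2\gamma}.$$
Summing (4) over $N\le n<2N$ gives $\sum a_n(r)\le C\Lambda^3Nr$. Summing (5) and using the Cauchy–Schwarz inequality then gives
$$\sum_{N\le n<2N}j_n\le C\Lambda\big(N^{1-2\gamma}+\Lambda^{5/2}Nr^{3/2}\big)\le CN^{7\kappa+1-3\gamma/2}.$$
Letting $N$ run through the powers of two, we get $\sum n^\kappa j_n<\infty$. Thus (6) holds, and Lemma 2 contradicts consistency. ∎

### Proof of Theorem 5:

We combine bisection with the run tests of Cover [17]; see [18] for a survey of such tests. The estimate $T$ is held fixed during each test. Write $U=T-\theta$ and $Y_i=X_i-T=\xi_i-U$.

*Rounds.* For each $h>0$ we construct a *round*. It succeeds with probability at least $s_1$ if $h/2\le U\le h$, and at most $s_0$ if $-h\le U\le h/4$. Here $0<s_0<s_1<1$ is one of two fixed pairs, according as $h\le h_0$ or $h>h_0$, where $h_0$ is a small constant.

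For $h\le h_0$, take $\lceil1/h\rceil$ observations, and call $Y_i$ a *hit* if it lies in $(x_0-h/2,\,x_0-h/4)$. As $h\to0$, the probability of no hit tends uniformly to $e^{-f(x_0+)/4}$ in the first range of $U$, and to $e^{-f(x_0-)/4}$ in the second. Define success as "no hit" or as "some hit", whichever has the larger limit in the first range than in the second.

For $h>h_0$, take one observation and define success as $Y\le x_0-3h/8$. This works because $F(x_0+h_0/8)>F(x_0-h_0/8)$.

*Tests.* Given $0<\eta<1$, let $\ell$ be the least integer with $(s_0/s_1)^\ell\le\eta^2$, and let $M=\lceil s_1^{-\ell}\log(1/\eta)\rceil$. A *trial* consists of $\ell$ rounds and succeeds if all of them do. A *test* consists of $M$ trials and accepts if one of them succeeds. Its error probabilities in the two ranges are at most
$$(1-s_1^\ell)^M\le\eta,\qquad Ms_0^\ell\le\eta^2\big(1+\log(1/\eta)\big)\le\eta .$$
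Outside the two ranges, either outcome counts as correct. The test uses at most $C(1+1/h)\eta^{-\kappa}$ observations, where $\kappa=\kappa(f)>0$.

The timetable is deterministic, so four states suffice:

1. a trial has already succeeded;
2. the current trial has failed;
3. it has not failed, and the current round has had a hit;
4. it has not failed, and the current round has had no hit.

*Stages.* Stage $h$ runs this test and subtracts $h/2$ from $T$ on acceptance. It then runs the mirror-image test and adds $h/2$ on acceptance. It always moves $T$ by at most $h$. If it starts with $|U|\le h$ and both tests are correct, then it never increases $|U|$, and it ends with $|U|\le h/2$.

*Blocks.* Start from $T=0$. In each block $N\le n<2N$, with $N=2^k$ large, run the stages
$$h=2^{k^2},\ 2^{k^2-1},\ \dots,\ J/N,\qquad\text{with}\quad\eta=(N\min(h,1))^{-1/(2\kappa)} .$$
Here $J$ is a fixed large power of two. These stages need at most $CN/\sqrt J+Ck^2\sqrt N\le N$ observations, and the remaining observations are ignored. The total movement in earlier blocks is at most $2^{(k-1)^2+2}$. Thus, for each $\theta$, every sufficiently late block starts with $|U|\le2^{k^2}$.

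Let $h\in[2J/N,1]$ be a power of two. Consider the event that all tests in stages with parameter at least $h$ are correct, both in this block and in the previous one. It fails with probability at most
$$C(Nh)^{-1/(2\kappa)}+Ck^2N^{-1/(2\kappa)} .$$
In each block, the stages with parameter below $h$ move $T$ by at most $h$ in total. On the event, therefore, the previous block ends with $|U|\le2h$, and $|U_n|\le2h$ throughout the present block.

Taking $h=x/N$, with $x$ a large power of two, proves $U_n=O_P(1/n)$. Taking $h\asymp N^{-1/2}$ and using the Borel–Cantelli lemma proves strong consistency. ∎
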